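\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Sampled Local Hyper-Flow Diffusion:\\ Local Clustering at a Cost Independent of Cluster Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholded Local Hyper-Flow Diffusion \cite{CDR} limits how many vertices a hypergraph diffusion activates, but it still reads all their hyperedges and scores their whole boundary. Other strongly local methods also pay for the volume of the cluster. We show that it suffices to pay for its number of vertices. Suppose that a cluster has at most $k$ vertices and conductance at most $\phi$, that the seeds cover an $\alpha$ fraction of its volume, and that a constant fraction of the seed volume lies inside it. Given sampling access to incident hyperedges, we find a set of $O(k)$ vertices with cut-to-volume ratio at most $(1+\varepsilon)\phi/\alpha$. For fixed $\varepsilon$ and hyperedges of size at most $r$, this takes $O(k\phi^{-2}\log(kr))$ queries for symmetric submodular cut-costs and $\widetilde O(k\phi^{-3})$ queries for arbitrary submodular cut-costs. Neither bound depends on the degrees, the boundary size, or the size of the hypergraph. A variant reads only $\widetilde O(k/\phi)$ hyperedges. We prove that this is optimal up to logarithms, and that deterministic algorithms must pay for the volume. For graphs, we also obtain a local Cheeger guarantee from a single seed in time $\widetilde O(k/\phi^2)$.
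\end{abstract}

\section{Introduction}
Hypergraphs record interactions among groups, and a small community can take part in very many of them. In \emph{local clustering}, one is given seed vertices and looks for a nearby set of low conductance. An algorithm is called strongly local if its cost is governed by the volume of the cluster, that is, by the sum of its degrees \cite{ST,ACL,OZ,VBK,Liu}. For higher-order data this can be far larger than the answer. A set of $k$ vertices in an $r$-uniform hypergraph can contain $\binom kr$ hyperedges. In the food web studied in \cite{CDR}, a cluster of $35$ species has volume about $173{,}000$.

Hyper-Flow Diffusion (HFD) \cite{FLY} gives a Cheeger-type guarantee for all submodular cut-costs. Chaitanya, Dalleiger and Ruiz \cite{CDR} proposed a thresholded solver, TL-HFD, which activates only a few top-scoring boundary vertices per iteration. They observe that it keeps a small support. They also point out that their cap on activations controls neither the activated volume nor the work of scoring the boundary. Can the \emph{entire} cost of local clustering be controlled by a count of vertices? Such an algorithm cannot read the hyperedges of its own output. It cannot even afford one exact subgradient or one exact sweep.

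We give such an algorithm, \textsc{Sampled Local Hyper-Flow Diffusion} (SL-HFD). It moves mass in unit packets, each through one sampled hyperedge. Our contributions are as follows.

\begin{enumerate}
\item \textbf{A diffusion that never scans its boundary.} For every symmetric submodular cut-cost, we write a Lov\'asz subgradient as the net outflow of a nonnegative pairwise flow that leaves only active vertices. The destination of a packet can be drawn from this flow with logarithmically many evaluations (Lemma~\ref{lem:transfer}). For asymmetric costs we give a one-sided substitute (Lemma~\ref{lem:sampler}).
\item \textbf{Volume-independent optimization and sweep guarantees.} We compete with every cluster of $k$ vertices using a number of queries nearly linear in $k$ (Theorems~\ref{thm:main} and~\ref{thm:asym}). The activated set of SL-HFD has $O(k)$ vertices on every run. The resulting conductance bound is linear in the target conductance (Corollary~\ref{cor:sweep}), whereas that of TL-HFD involves its square root.
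\item \textbf{The optimal number of hyperedges.} Reading $\widetilde O(k/\phi)$ hyperedges suffices, and $\Omega(k/\phi)$ are necessary (Theorems~\ref{thm:samples} and~\ref{thm:lower}). This determines the query complexity up to logarithms for graphs and for hypergraphs of bounded rank.
\item \textbf{Single seeds in graphs.} A guarantee of the Andersen--Chung--Lang type \cite{ACL} holds in time independent of the degrees (Corollary~\ref{cor:single}).
\end{enumerate}

\textbf{Related Work.} Conductance bounds of the form $O(\phi/\alpha)$ are known from flow-based improvement \cite{AL,OZ,VBK}. What is new here is the cost. We know of no earlier algorithm that attains such a bound at a cost governed by the number of cluster vertices alone, even for graphs. Appendix~\ref{app:related} compares the results and credits the techniques we use.

\section{Preliminaries}
\textbf{Submodular hypergraphs.} Each hyperedge $e\subseteq V$ of a finite hypergraph $\mathcal H$ has a weight $\vartheta_e>0$ and a submodular cut-cost $w_e:2^e\to[0,1]$ with $w_e(\emptyset)=w_e(e)=0$. We write $w_e(X)$ for $w_e(X\cap e)$. The cost is \emph{symmetric} if $w_e(X)=w_e(e\setminus X)$ for all $X$, as in \cite{LM}. Parallel hyperedges are allowed, and $r\ge2$ bounds the hyperedge sizes.

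\textbf{Degrees, volume, and conductance.} Let $d_v=\sum_{e\ni v}\vartheta_e$, and set
\[
\vol(X)=\sum_{v\in X}d_v,\qquad \cut(X)=\sum_e\vartheta_ew_e(X),\qquad
\Phi(X)=\frac{\cut(X)}{\min\{\vol(X),\vol(V\setminus X)\}}.
\]
For a vector $z$, write $z(X)=\sum_{v\in X}z_v$.

\textbf{Greedy vectors.} Let $f:2^O\to[0,1]$ be submodular. An ordering of $O$ defines a \emph{greedy vector} $\rho$, where $\rho_v$ is the change in $f$ when $v$ is added to its predecessors. Edmonds \cite{Edm} showed that
\begin{equation}\label{eq:greedy}
\rho(X)\le f(X)-f(\emptyset)\quad\text{for all }X\subseteq O,\text{ with equality on prefixes.}
\end{equation}
Take $X=\{v:\rho_v>0\}$. The positive entries sum to at most $1$, and the negative entries have total magnitude at most $f(X)-f(O)\le1$. Hence $\|\rho\|_1\le2$.

\textbf{Access model.} Each of the following counts as one query.
\begin{itemize}
\item A \emph{degree query} at $v$ returns $d_v$.
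\item A \emph{sample} at $v$ returns a handle to a hyperedge $e\ni v$, chosen with probability $\vartheta_e/d_v$. In an unweighted hypergraph this is a random entry of an incidence list.
\item Given a handle, we may ask for $|e|$, for the $i$-th member of $e$, or for an \emph{evaluation} $w_e(X)$. The set $X$ may be described using vertex names and positions in $e$.
\end{itemize}
Theorem~\ref{thm:asym} also uses queries that ask whether $e$ meets a given set. Running times assume unit-cost arithmetic and uniform random numbers.

\textbf{Seeded objective.} The input is a seed vector $\Delta\ge0$ with $s$ nonzero entries and total mass $\Gamma=\Delta(V)>0$, a size bound $k\ge1$, a volume bound $\nu\ge\Gamma$, and an accuracy $\xi\in(0,1/2]$. Define
\begin{equation}\label{eq:gain}
G(X)=\Delta(X)-\cut(X),\qquad
G^\star=\max\{G(C):|C|\le k,\ \vol(C)\le\nu\},\qquad \lambda=\Gamma/\nu .
\end{equation}
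The \emph{gain} $G$ is a cut-improvement objective in the style of \cite{AL}. Its continuous form charges the Lov\'asz extensions of the cut-costs linearly, where HFD charges their squares. Always $0\le G^\star\le\Gamma$. In Corollary~\ref{cor:sweep}, $\lambda$ is within a factor of two of the target conductance bound $\phi$.

\textbf{Notational convention.} The symbol $\widetilde O$ hides powers of the logarithms of $k,r,s,1/\xi,1/\lambda$ and $1/\phi$. It hides no dependence on $|V|$, on the number of hyperedges, or on the degrees.

\section{Sampled Local Hyper-Flow Diffusion (SL-HFD)}
\textbf{Transfers.} There are two obstacles to sampling a greedy subgradient. Its positive and negative entries can cancel, so prefix sums need not locate its large coordinates. It can also draw mass out of inactive vertices, which defeats the usual bound on the support. The following object avoids both.

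\begin{definition}[Transfer rule]
Let $A$ be an ordered list of vertices, and regard all other vertices as coming after $A$. A \emph{transfer rule} for $e$ and $A$ consists of numbers $c_e(v,u)\ge0$, for $v\in A\cap e$ and $u\in e$ after $v$, with $\sum_uc_e(v,u)\le1$. Its net outflow $z_e(v)=\sum_uc_e(v,u)-\sum_uc_e(u,v)$ must satisfy
\begin{equation}\label{eq:rule}
z_e(X)\le w_e(X)\ \text{ for all }X,\qquad z_e(P)=w_e(P)\ \text{ for every prefix $P$ of $A$.}
\end{equation}
A \emph{transfer} from $v$ returns $u$ with probability $c_e(v,u)$, and nothing with the remaining probability.
\end{definition}

\begin{lemma}[Sampling a subgradient]\label{lem:transfer}
For every $e$ and $A$, a transfer rule can be computed with a number of operations polynomial in $|e|$. If $w_e$ is symmetric, there is a rule whose transfers take $O(\log(|A|+|e|))$ queries each.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:transfer}.
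\end{proof}

\textbf{Interpretation.} Number the members of $e$ with the active ones first, and let $w[i,j]$ be the cost of the interval $\{i,\dots,j\}$, with value $0$ if $j<i$. For symmetric costs the rule is
\begin{equation}\label{eq:c}
c_e(i,j)=\tfrac12\bigl(w[i,j-1]+w[i+1,j]-w[i,j]-w[i+1,j-1]\bigr),\qquad i\text{ active},\ j>i.
\end{equation}
Submodularity makes these numbers nonnegative. Their partial sums telescope, so binary search finds a destination. For the unit cut-cost with $|e|\ge3$, each active member passes a packet to the next member with probability $1/2$, and the first member passes it to the last with probability $1/2$.

\textbf{The diffusion.} Algorithm~\ref{alg:main} gives vertex $v$ a \emph{width} $b_v=1+kd_v/\nu$, so that bounding the width of a set bounds both its size and its volume. A vertex is active when its mass exceeds $\kappa b_v$. Boundary vertices are never scored. They become active by collecting packets. Let $M$ be the set of vertices that are active at some time.

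\begin{algorithm}[ht]
\caption{Sampled Local Hyper-Flow Diffusion (SL-HFD)}\label{alg:main}
\begin{algorithmic}[1]
\Require $\Delta,k,\nu,\xi$; the widths $b_v=1+kd_v/\nu$ are computed on demand
\State $W\gets21\nu/\xi$,\quad $\gamma\gets\Gamma/W$,\quad $\kappa\gets64/(\xi\gamma)$,\quad $T\gets\lceil1296k/(\xi\gamma)^2\rceil$,\quad $m\gets0$
\State Draw $J=\lceil24/\xi\rceil$ independent uniform pairs $(t_j,h_j)\in\{0,\dots,T-1\}\times[0,1)$
\For{$t=0,\dots,T-1$}
\State $A\gets\{v:m_v>\kappa b_v\}$, listed by decreasing $m_v/b_v$
\State For each $j$ with $t_j=t$, store the sweep set $X_j=\{v:m_v>(1+h_j)\kappa b_v\}$
\State Pick $v\in A$ with probability $d_v/W$, or no vertex with the remaining probability
\State If $v$ was picked, sample $e\ni v$ and draw a transfer from $v$
\State If the transfer returned $u$, set $m_v\gets m_v-1$ and $m_u\gets m_u+1$
\State Pick a seed $\sigma$ with probability $\Delta_\sigma/\Gamma$, and set $m_\sigma\gets m_\sigma+\gamma$
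\EndFor
\State \Return the set $\hat C$ among $X_1,\dots,X_J$ with the largest estimated gain (Lemma~\ref{lem:select})
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Volume-independent optimization]\label{thm:main}
On every submodular hypergraph, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(a)] On every run, $\hat C\subseteq M$, $|M|\le21k/\xi$ and $\vol(M)\le21\nu/\xi$.
\item[(b)] With probability at least $3/4$, $G(\hat C)\ge G^\star-\xi\Gamma$.
\item[(c)] It uses $O(k\xi^{-6}\lambda^{-2})$ samples, transfers and further queries.
\end{enumerate}
For symmetric cut-costs it therefore makes $O(k\xi^{-6}\lambda^{-2}\log(kr/\xi))$ queries in total. After reading $\Delta$, it spends $\widetilde O(1)$ additional time per query.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Cost of an evaluation]
For symmetric costs, every evaluated set is an interval in an order that the algorithm maintains, and is described by its two endpoints. If $w_e(X)$ depends only on $|X\cap e|$ and member lists are sorted, an evaluation takes $\widetilde O(\min\{r,k/\xi\})$ elementary operations. Even this count grows only polylogarithmically with $r$.
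\end{remark}

\textbf{Asymmetric costs.} Without symmetry, the transfer rule of Lemma~\ref{lem:transfer} reads the whole hyperedge. To avoid this, we use the fact that a subgradient at a coordinate of height zero remains valid when that coordinate is lowered. It is thus enough to find boundary vertices \emph{at least} as often as their negative marginals require.

\begin{lemma}[One-sided sampling]\label{lem:sampler}
Let $f:2^O\to[0,1]$ be submodular and let $\ell\ge1$ be an integer. With $O(\log(2+|O|))$ evaluations one can return an element of $O$, or nothing, so that the probabilities $p_v$ of returning $v$ satisfy
\[
f(X)-f(\emptyset)\ \ge\ -32\ell^2\,p(X)-2^{2-\ell}|X|\qquad\text{for all }X\subseteq O.
\]
\end{lemma}

\begin{theorem}[Arbitrary submodular cut-costs]\label{thm:asym}
On every submodular hypergraph, $\widetilde O(k\xi^{-6}\lambda^{-3})$ queries suffice to find a set $\hat C$ with $|\hat C|\le21k/\xi$ and $\vol(\hat C)\le21\nu/\xi$ such that $G(\hat C)\ge G^\star-\xi\Gamma$ with probability at least $3/4$. The additional computation is polynomial in $k,r,s,1/\xi$ and $1/\lambda$.
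\end{theorem}
\begin{proof}
The lemma and the theorem are proved in Appendices~\ref{app:sampler} and~\ref{app:asym}.
\end{proof}

\textbf{Reusing hyperedges.} Algorithm~\ref{alg:main} draws a fresh hyperedge for each packet. It can instead run on a random subsample that is revealed as vertices become active.

\begin{theorem}[Number of hyperedges read]\label{thm:samples}
On every submodular hypergraph, an expected $\widetilde O(k\xi^{-4}\lambda^{-1})$ samples suffice to find a set $\hat C$ with $|\hat C|\le21k/\xi$ and $\vol(\hat C)\le21\nu/\xi$ such that $G(\hat C)\ge G^\star-3\xi\Gamma$ with probability at least $2/3$. The algorithm accesses only the sampled hyperedges and the degrees of their members and of the seeds. After reading $\Delta$, its expected time is $\widetilde O(k\xi^{-6}\lambda^{-2})\cdot\operatorname{poly}(r)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:samples}.
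\end{proof}

\subsection{Sweep-Cut Guarantees}
We use the overlap condition of \cite{FLY,CDR}.

\begin{assumption}[Seed overlap]\label{ass:overlap}
The seed set $S$ and the target cluster $C$ have positive volume, and $\vol(S\cap C)\ge\alpha\vol(C)$ and $\vol(S\cap C)\ge\beta\vol(S)$ for some $\alpha,\beta\in(0,1]$.
\end{assumption}

\begin{corollary}[Local clustering]\label{cor:sweep}
Suppose that Assumption~\ref{ass:overlap} holds, $|C|\le k$ and $\Phi(C)\le\phi$, where $\phi\in(0,1/2]$. Given $S,k,\phi,\alpha,\beta$ and $\varepsilon\in(0,1]$, with probability at least $2/3$ one can find a nonempty set $\hat C$ with
\[
\frac{\cut(\hat C)}{\vol(\hat C)}\le\frac{(1+\varepsilon)\phi}{\alpha},\qquad
|\hat C|\le\frac{168k}{\varepsilon\beta},\qquad
\vol(\hat C)\le\frac{168\vol(S)}{\varepsilon\alpha\beta}.
\]
The first ratio equals $\Phi(\hat C)$ when $\vol(\hat C)\le\vol(V)/2$. Apart from $|S|$ degree queries and a factor $(\varepsilon\beta)^{-O(1)}$, the cost is
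\begin{itemize}
\item $O(k\phi^{-2}\log(kr))$ queries for symmetric cut-costs;
\item $\widetilde O(k\phi^{-3})$ queries for arbitrary submodular cut-costs; or
\item $\widetilde O(k\phi^{-1})$ hyperedges read in expectation, for arbitrary submodular cut-costs.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:sweep}.
\end{proof}

In graphs, random walks from one vertex can supply the overlap.

\begin{corollary}[A single seed]\label{cor:single}
Let $C$ be a set of positive volume in a weighted undirected graph, with $|C|\le k$ and $\Phi(C)\le\phi\le1/2$. Suppose that $k$, $\phi>0$ and $\nu\in[\vol(C),2\vol(C)]$ are given. There is a subset of $C$ with at least half its volume such that, from any one seed in this subset, an algorithm with expected time $\widetilde O(k/\phi^2)$ finds, with probability at least $2/3$, a set $\hat C$ with
\[
\frac{\cut(\hat C)}{\vol(\hat C)}=O\Bigl(\sqrt{\phi\log(k/\phi)}\Bigr),\qquad
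\vol(\hat C)=O\bigl(\vol(C)\log^2(k/\phi)\bigr).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

\textbf{Summary of guarantees.} Under the same overlap condition, TL-HFD guarantees a ratio of about $3(1+\sqrt\zeta)\sqrt{\Phi(C)}/\alpha$, where $\zeta$ is its realized support volume divided by $\vol(C)$, provided that its truncation error is small. Corollary~\ref{cor:sweep} gives $(1+\varepsilon)\phi/\alpha$ with no condition on the trajectory. When the degrees are large, our whole run makes fewer queries than one iteration of TL-HFD.

\section{Lower Bounds}
\begin{theorem}[Optimality and the need for randomness]\label{thm:lower}
Let $k\ge4$ be even and $0<\psi\le1/100$. There is a family of connected weighted graphs with a common seed set $S$, $|S|\le2k$, and arbitrarily large total volume. Each graph has a cluster $C$ with $|C|=k$ and $\Phi(C)\le\psi/4$ that satisfies Assumption~\ref{ass:overlap} with $\alpha=1$ and $\beta=2/3$. On this family:
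\begin{enumerate}
\item[(a)] An algorithm that finds a set of conductance at most $\psi$ with probability at least $2/3$ needs $\Omega(k/\psi)$ samples in expectation, even if all other queries are free.
\item[(b)] Suppose that $1/\psi$ is an integer. Scale the weights by any positive multiple of $1/\psi$ and represent them by parallel unit edges. A deterministic algorithm that finds such a set by probing incidence lists needs $\Omega(\vol(C))$ probes in the worst case.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

A hyperedge of bounded size can be read in full with $O(1)$ queries. For bounded rank, $|S|=O(k)$, $\alpha=1$ and fixed $\varepsilon$ and $\beta\le2/3$, the problem of Corollary~\ref{cor:sweep} therefore has query complexity $\widetilde\Theta(k/\phi)$. Part (b) shows that no deterministic boundary score can remove the dependence on volume.

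\textbf{Conclusion.} The volume of a cluster is not an inherent cost of finding it from overlapping seeds. Sampling reduces the query cost to nearly linear in the number of its vertices, for every submodular cut-cost. The conductance guarantee remains linear in the target conductance.

\textbf{Limitations.} For unbounded rank, the number of hyperedges read is optimal, but the best dependence of the number of evaluations on $\phi$ remains open. Theorem~\ref{thm:asym} evaluates random subsets of a hyperedge, and writing these down takes time that grows with $|e|$. We optimize \eqref{eq:gain} and do not compute the minimizer of the quadratic HFD program. The size, conductance and overlap bounds are inputs, and the single-seed result is proved only for graphs. The constants are large, and we report no experiments.

\appendix
\section{Related Work}\label{app:related}
\paragraph{Local clustering and flow-based improvement.} The running-time bounds for truncated walks, PageRank and evolving sets \cite{ST,ACL,AOPT} grow with the volume of the cluster. So do those for local flow methods on graphs \cite{OZ,CRD} and for hypergraph methods with restricted cut-costs \cite{VBK,Liu}. Linear conductance bounds under seed overlap go back to Andersen and Lang \cite{AL}. Chen, Orecchia and Tani \cite{COT} use submodular cut improvement inside a global algorithm. HFD \cite{FLY} treats general cut-costs, and its $\ell_p$ version approaches a linear bound, but its locality theorem concerns the support of the optimum. Our question comes from the limitations discussed in \cite{CDR}. Bounding the explored region by the available mass is the standard argument of \cite{OZ,CRD,FLY}.

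\paragraph{Sampling in convex and submodular optimization.} Algorithm~\ref{alg:main} is analyzed as stochastic dual averaging \cite{Nes,Xiao}, and Theorem~\ref{thm:asym} uses projected gradient steps \cite{Zin}. Sublinear optimization with sparse gradient estimates appears in \cite{GK,CHW}. Chakrabarty, Lee, Sidford and Wong \cite{CLSW} sample by binary search from differences of greedy vectors that have constant sign. Our transfers use that device, applied to the rows of \eqref{eq:c}. Axelrod, Liu and Sidford \cite{ALS} develop it into a nearly linear approximate minimization algorithm, with a sublinear bound for integer-valued functions that have sparse minimizers. See also \cite{GJS}. These works count evaluations of the whole objective. Here one such evaluation would already cost the volume of the set.

\paragraph{Sparsification and sampled walks.} Preserving cuts by sampling edges is due to Karger \cite{Kar}, and \cite{CKN} builds global hypergraph sparsifiers in sublinear time. Theorem~\ref{thm:samples} reveals a sample locally. It avoids a factor $\log|V|$ through a counting argument in the spirit of sample compression \cite{LW}. The low-conductance level set in Corollary~\ref{cor:single} comes from the PageRank analysis of \cite{ACL,AC}, which we adapt to a killed walk. Empirical walk distributions were used for partitioning in \cite{KS}.

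\section{Theoretical Proofs}
\subsection{Proof of Lemma~\ref{lem:transfer}: Sampling a subgradient}\label{app:transfer}
Write $w=w_e$ and $n=|e|$. Number the members of $A\cap e$ as $1,\dots,t$ in list order, and the remaining members as $t+1,\dots,n$ by their position in $e$. Let $\rho$ be the greedy vector of this order.

\paragraph{Symmetric costs.} Define $c=c_e$ by \eqref{eq:c}. Submodularity applied to $\{i,\dots,j-1\}$ and $\{i+1,\dots,j\}$ gives $c\ge0$. For $i\le t$ and $j\ge i$, and for $a\le\min\{t,j-1\}$, telescoping gives respectively
\begin{align}
\sum_{j'=i+1}^{j}c(i,j')&=\tfrac12\bigl(w[i,i]-w[i,j]+w[i+1,j]\bigr),\label{eq:row}\\
\sum_{i'=1}^{a}c(i',j)&=\tfrac12\bigl(w[a+1,j]-w[a+1,j-1]-\rho_j\bigr).\label{eq:col}
\end{align}
By \eqref{eq:row}, each row sum is at most $1$.

Let $\rho'$ be the greedy vector of the order $t+1,\dots,n,t,t-1,\dots,1$. For $j\le t$, symmetry gives $\rho'_j=w[j,n]-w[j+1,n]=-\rho_j$. The outflow at such a $j$ is therefore $\frac12(w[j,j]+\rho_j)$, and the inflow is $\frac12(w[j,j]-\rho_j)$. Thus $z_e(j)=\rho_j$, which proves the equalities in \eqref{eq:rule}. For $j>t$, equation \eqref{eq:col} with $a=t$ gives $z_e(j)=\frac12(\rho_j-\rho'_j)$. Hence $z_e=\frac12(\rho-\rho')$ on all of $e$. For $X\subseteq e$ we have $\rho(X)\le w(X)$ and
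\[
-\rho'(X)=\rho'(e\setminus X)\le w(e\setminus X)=w(X).
\]
This proves the inequalities in \eqref{eq:rule}.

To draw a transfer from $i$, choose a uniform number in $(0,1]$ and find the first $j$, if any, at which \eqref{eq:row} reaches it. The numbering need not be computed. Let the right endpoint run through the rest of the list $A$ and then through the positions of $e$, where positions occupied by members of $A$ add nothing. The right side of \eqref{eq:row} is nondecreasing along this sequence, changes only when a new member of $e$ is added, and costs three evaluations. Binary search gives the stated bound.

\paragraph{General costs.} Let $I=\{1,\dots,t\}$ and $O=e\setminus I$. We use the standard monotonization \cite{Fuj}
\[
f(X)=\min_{Y\subseteq X}w(I\cup Y),\qquad X\subseteq O.
\]
Taking the union and intersection of two minimizing sets shows that $f$ is submodular. It is nonincreasing, with $f(\emptyset)=w(I)$ and $f(O)=0$. Let $z$ equal $\rho$ on $I$ and the greedy vector of $f$ on $O$. Then $z\le0$ on $O$ and $z(e)=0$. By \eqref{eq:greedy} and submodularity,
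\[
z(X)\le w(X\cap I)+w(X\cup I)-w(I)\le w(X),
\]
and equality holds on prefixes of $I$. Every prefix sum of $z$ is a value of $w$ or $f$, and so is nonnegative. Scanning from left to right, we can therefore match each negative entry to unused positive amounts at earlier members. Let $c(i,j)$ be the amount matched from $i$ to $j$. Its net outflow is $z$. Row $i$ sums to $\max\{z_i,0\}$, which is at most $1$ and vanishes on $O$. Each value of $f$ is a submodular minimization, computable in strongly polynomial time \cite{Sch}. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Volume-independent optimization}\label{app:main}
We first replace the exact sweep by an estimate.

\begin{lemma}[Selecting a sweep set]\label{lem:select}
Let $G_0\ge0$, $W\ge\Gamma$, $\gamma=\Gamma/W$ and $J=\lceil24/\xi\rceil$. Let $X_1,\dots,X_J$ be independent random sets of volume at most $W$ with $\E G(X_j)\ge G_0-\xi\Gamma/2$. With $O(\xi^{-4}\gamma^{-2})$ queries one can select a set among them whose gain is at least $G_0-\xi\Gamma$ with probability at least $9/10$.
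\end{lemma}
\begin{proof}
Put $\theta=G_0-3\xi\Gamma/4\ge-\Gamma$. Since $G\le\Gamma$,
\[
\xi\Gamma/4\le\E[G(X_j)-\theta]\le2\Gamma\Pr[G(X_j)>\theta].
\]
So some candidate has gain above $\theta$, except with probability $(1-\xi/8)^J\le e^{-3}<1/20$.

To estimate $\cut(X)$, order $X$ and pick $v\in X$ with probability $d_v/W$. Sample $e\ni v$ and record $w_e(X_{\le v})-w_e(X_{<v})$. Record $0$ if no vertex is picked. This value lies in $[-1,1]$, and its mean is $\cut(X)/W$ by telescoping within each hyperedge. Average $\lceil1280J/(\xi\gamma)^2\rceil$ independent values per candidate. By Chebyshev's inequality and a union bound, all gains are estimated within $\xi\Gamma/8$, except with probability $1/20$. The candidate with the best estimate then has gain at least $\theta-\xi\Gamma/4$.
\end{proof}

For later use, we analyze the algorithm with general widths and a general $W$.

\begin{proposition}\label{prop:general}
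Run Algorithm~\ref{alg:main} with any widths $b_v\ge1$ and any $W\ge21\Gamma$, aborting if the activated volume exceeds $W$. Then $b(M)\le21k/\xi$ on every run. If no run aborts, then with probability at least $3/4$,
\[
G(\hat C)\ge\max\{G(C):b(C)\le2k\}-\xi\Gamma .
\]
\end{proposition}
\begin{proof}
\emph{Activated width.} Only active vertices lose mass, one unit at a time. Thus all masses are nonnegative, and a vertex that has ever been active keeps at least $\kappa b_v-1\ge(\kappa-1)b_v$. The total mass is at most $\gamma T$, so
\[
b(M)\le\frac{\gamma T}{\kappa-1}\le\frac{1297k/(\xi^2\gamma)}{63/(\xi\gamma)}\le\frac{21k}{\xi}.
\]

\emph{The expected step.} Let $m^t$ be the mass at the start of iteration $t$, and put $\delta^t=m^{t+1}-m^t$. Define heights
\[
x^t_v=\min\Bigl\{1,\max\Bigl\{0,\frac{m^t_v}{\kappa b_v}-1\Bigr\}\Bigr\}.
\]
Each pair $(v,e)$ with $v\in A\cap e$ is chosen with probability $\vartheta_e/W$. Conditionally on the past, $\delta^t$ therefore has mean $(\Delta-z)/W$, where $z=\sum_{e\cap A\ne\emptyset}\vartheta_ez_e$. By \eqref{eq:rule}, $z(X)\le\cut(X)$ for every $X$, with equality on prefixes of $A$. The sets $\{x^t>h\}$ for $0\le h<1$ are such prefixes. Hence
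\[
\langle\Delta-z,x^t\rangle=\int_0^1G(\{x^t>h\})\,dh=:\bar G_t .
\]
Fix a maximizing set $C$, and let $Y_t=\langle\one_C-x^t,\delta^t\rangle$. We have shown that
\begin{equation}\label{eq:drift}
\E[Y_t\mid\text{past}]\ge\bigl(G(C)-\bar G_t\bigr)/W .
\end{equation}

\emph{A pathwise bound.} Define
\[
\Psi(m)=\sum_v\max_{0\le x\le1}\Bigl\{x(m_v-\kappa b_v)-\tfrac12\kappa b_vx^2\Bigr\}.
\]
Its gradient at $m^t$ is $x^t$, and the gradient is $(1/\kappa)$-Lipschitz. Since $\|\delta^t\|_2^2\le1+(1+\gamma)^2\le4$ and $\Psi(0)=0$,
\[
\Psi(m^T)\le\sum_{t<T}\langle x^t,\delta^t\rangle+2T/\kappa .
\]
Taking $x=1$ on $C$ and $x=0$ elsewhere gives $\Psi(m^T)\ge m^T(C)-\frac32\kappa b(C)\ge m^T(C)-3\kappa k$. Together these yield
\begin{equation}\label{eq:regret}
\sum_{t<T}Y_t\le3\kappa k+2T/\kappa .
\end{equation}

\emph{Combining the bounds.} We have $|Y_t|\le3$, so the martingale $\sum_t(Y_t-\E[Y_t\mid\text{past}])$ has variance at most $9T$. With probability at least $8/9$, its final magnitude is at most $9\sqrt T$. On that event, \eqref{eq:drift} and \eqref{eq:regret} give
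\[
G(C)-\frac1T\sum_{t<T}\bar G_t
\le\Gamma\Bigl(\frac{3\kappa k}{\gamma T}+\frac2{\gamma\kappa}+\frac9{\gamma\sqrt T}\Bigr)
\le\xi\Gamma\Bigl(\frac{192}{1296}+\frac1{32}+\frac14\Bigr)\le\frac{\xi\Gamma}2 .
\]
Given the trajectory, the sets $X_j=\{x^{t_j}>h_j\}$ are independent and have expected gain $\frac1T\sum_t\bar G_t$. Lemma~\ref{lem:select} applies with $G_0=G(C)\ge0$. The success probability is at least $\frac89\cdot\frac9{10}>\frac34$.
\end{proof}

For the widths of Algorithm~\ref{alg:main}, $b(M)\le21k/\xi$ implies $|M|\le21k/\xi$ and $\vol(M)\le W$. So no run aborts, and (a) holds. Every set allowed in \eqref{eq:gain} has width at most $2k$, which gives (b). Since $\gamma=\xi\lambda/21$, there are $T=O(k\xi^{-4}\lambda^{-2})$ iterations, and the selection uses $O(\xi^{-6}\lambda^{-2})$ queries. This gives (c). An iteration changes at most three masses. Balanced search trees with subtree sums maintain the masses and the active list, and support the random choices, in logarithmic time. Lemma~\ref{lem:transfer} gives the final claim. \qed

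\subsection{Proof of Lemma~\ref{lem:sampler}: One-sided sampling}\label{app:sampler}
\paragraph{The procedure.} Give each $u\in O$ an independent uniform time $\tau_u\in[0,1)$. Let $\rho$ be the greedy vector of the order by time. Choose $i,j\in\{1,\dots,\ell\}$ independently and uniformly. Cut the block $I_j=[1-2^{1-j},1-2^{-j})$ into $2^{i+3}$ equal windows, and choose one uniformly. If it contains no element, return nothing. Otherwise split its elements into two consecutive halves, keep the half with the smaller sum of $\rho$, and repeat until one element remains. Each sum is a difference of two evaluations.

\paragraph{Isolating an element.} Fix $v$ and condition on all the other times. Let $R_t=\{u\ne v:\tau_u<t\}$ and $g(t)=f(R_t\cup\{v\})-f(R_t)$. Then $\rho_v=g(\tau_v)$. The function $g$ is at least $-1$ and is nonincreasing by submodularity. Put $a_j=\max\{0,-g(1-2^{1-j})\}$.

For $u\ne v$, the entry $\rho_u$ takes one of two values, according to whether $v$ precedes $u$. These are entries of fixed greedy vectors of $f$ and of $f(\cdot\cup\{v\})$ on $O\setminus\{v\}$. Let $\mu_u$ be the sum of their magnitudes. Then $|\rho_u|\le\mu_u$ and $\sum_u\mu_u\le4$, and $\mu$ does not depend on $\tau_v$.

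Suppose that $2^{-i}\le a_j$. Call a window of $I_j$ \emph{quiet} if the elements other than $v$ in it have total $\mu$ less than $2^{-i}$. At least half the windows are quiet. If $v$ lies in the chosen window and that window is quiet, then $-\rho_v\ge2^{-i}$ exceeds the total magnitude of the other entries there. The half containing $v$ then has the smaller sum at every split, so $v$ is returned. Given $(i,j)$, this happens with probability at least $2^{-j-1}\cdot2^{-i-3}$.

For $a\in[0,1]$, the sum of $2^{-i}$ over $1\le i\le\ell$ with $2^{-i}\le a$ is at least $a-2^{-\ell}$. Thus the conditional probability $p'$ of returning $v$ satisfies
\[
16\ell^2p'\ge\sum_{j=1}^{\ell}2^{-j}a_j-2^{-\ell}.
\]
On $I_j$ we have $g\ge-a_{j+1}$. Therefore
\[
\int_0^1g(t)\,dt\ge-\sum_{j=1}^{\ell-1}2^{-j}a_{j+1}-2^{1-\ell}\ge-32\ell^2p'-2^{2-\ell}.
\]
Averaging over the other times gives $\E\rho_v\ge-32\ell^2p_v-2^{2-\ell}$. Sum over $v\in X$ and apply \eqref{eq:greedy}. \qed

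\subsection{Proof of Theorem~\ref{thm:asym}: Arbitrary submodular cut-costs}\label{app:asym}
One-sided sampling does not conserve mass, so we control the active set by projection. Keep $b_v=1+kd_v/\nu$, and set
\[
h_0=\frac\xi8,\quad W=\frac{2\nu}{h_0},\quad\gamma=\frac\Gamma W,\quad
\ell=\Bigl\lceil\log_2\frac{32}{\xi\lambda}\Bigr\rceil,\quad L=32\ell^2,\quad q=\Bigl\lceil\frac L\gamma\Bigr\rceil,\quad
T=\Bigl\lceil\frac{576L^2k}{(\xi\gamma)^2}\Bigr\rceil .
\]
Let $\mathcal X=\{x\in[0,1]^V:\langle b,x\rangle\le2k\}$. If $C$ attains $G^\star$, then $\one_C\in\mathcal X$. For $x\in\mathcal X$ define $A=\{x>h_0\}$ and $U=\{x>h_0/q\}$, and order $U$ by decreasing height. Then $A\subseteq U$, $|A|\le16k/\xi$, $\vol(A)\le W$ and $\vol(U)\le qW$. Let $\rho_e$ equal the greedy marginals of $w_e$ along $U$, and zero outside $U$.

\paragraph{The estimator.} At $x$, form $\delta$ as the sum of three random vectors.
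\begin{enumerate}
\item Add $\gamma$ at a seed drawn from $\Delta/\Gamma$.
\item Repeat $q$ times independently: pick $v\in U$ with probability $d_v/(qW)$, sample $e\ni v$, and subtract $\rho_e(v)$ at $v$ if $e$ meets $A$.
\item Pick $v\in A$ with probability $d_v/W$ and sample $e\ni v$. Apply Lemma~\ref{lem:sampler} to $X\mapsto w_e(U\cup X)$ on the ground set $e$. If it returns a vertex $u\notin U$, add $L$ at $u$.
\end{enumerate}
Let $p_e$ be the vector of return probabilities in step 3, set to zero on $U$. Then $\E\delta=(\Delta-z)/W$, where
\[
z=\sum_{e\cap A\ne\emptyset}\vartheta_e\bigl(\rho_e-|e\cap A|\,Lp_e\bigr).
\]
Each repetition in step 2 has $\ell_1$-norm at most $1$. Its expected $\ell_1$-norm is at most $2/q$, because $\|\rho_e\|_1\le2$ and the hyperedges meeting $A$ have total weight at most $W$. The sum in step 2 thus has second moment at most $2+4$. It follows that $\E\|\delta\|_2^2\le3(\gamma^2+6+L^2)\le4L^2$.

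\paragraph{Two inequalities.} For $e$ meeting $A$, \eqref{eq:greedy}, Lemma~\ref{lem:sampler} and submodularity give
\begin{align*}
\rho_e(C)-|e\cap A|\,Lp_e(C)&\le w_e(C\cap U)+w_e(C\cup U)-w_e(U)+2^{2-\ell}|e\cap C|\\
&\le w_e(C)+2^{2-\ell}|e\cap C|.
\end{align*}
Since $2^{2-\ell}\nu\le\xi\Gamma/8$, summing gives
\begin{equation}\label{eq:a1}
\langle\Delta-z,\one_C\rangle\ge G^\star-\xi\Gamma/8 .
\end{equation}
Next, $\langle\rho_e,x\rangle=\int_0^1w_e(U\cap\{x>h\})\,dh\ge\int_{h_0}^1w_e(\{x>h\})\,dh$. The last integral vanishes when $e$ misses $A$. The terms of $z$ involving $p_e$ have total magnitude at most $LW$ and lie on vertices of height at most $h_0/q$. They lower $\langle z,x\rangle$ by at most $LWh_0/q\le\xi\Gamma/8$. Levels below $h_0$ contribute at most $\xi\Gamma/8$ to $\langle\Delta,x\rangle$. Hence
\begin{equation}\label{eq:a2}
\langle\Delta-z,x\rangle\le\int_{h_0}^1G(\{x>h\})\,dh+\xi\Gamma/4 .
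\end{equation}

\paragraph{The iteration.} Put $\eta=\sqrt{k/(2T)}/L$ and $x^0=0$. Let $x^{t+1}$ be the projection of $(x^t_v+\eta\delta^t_v/b_v)_v$ onto $\mathcal X$ in the norm $\|y\|_b^2=\sum_vb_vy_v^2$. This projection subtracts a common nonnegative number and clips to $[0,1]$, so untouched coordinates stay zero. Nonexpansiveness and $b\ge1$ give
\[
\|x^{t+1}-\one_C\|_b^2\le\|x^t-\one_C\|_b^2-2\eta\langle\delta^t,\one_C-x^t\rangle+\eta^2\|\delta^t\|_2^2 .
\]
Summing and taking expectations,
\[
\frac WT\sum_{t<T}\E\langle\delta^t,\one_C-x^t\rangle\le\frac WT\Bigl(\frac k\eta+2\eta L^2T\Bigr)\le3WL\sqrt{k/T}\le\frac{\xi\Gamma}8 .
\]
Choose $t<T$ and $h\in[0,1)$ uniformly. Let $X=\{x^t>h\}$ if $h\ge h_0$, and $X=\emptyset$ otherwise. By \eqref{eq:a1} and \eqref{eq:a2}, $\E G(X)\ge G^\star-\xi\Gamma/2$. Also $|X|\le16k/\xi$ and $\vol(X)\le W=16\nu/\xi$. Apply Lemma~\ref{lem:select} to the outputs of $J=\lceil24/\xi\rceil$ independent runs. The number of queries is
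\[
O\bigl(JT(q+\log r)+\xi^{-4}\gamma^{-2}\bigr)=\widetilde O(k\xi^{-6}\lambda^{-3}).
\]
All stored vectors and all queried sets have size polynomial in the stated parameters. \qed

\subsection{Proof of Theorem~\ref{thm:samples}: Number of hyperedges read}\label{app:samples}
Let $K=21k/\xi$ and $W=21\nu/\xi$. For a sufficiently large absolute constant $c_0$, put
\[
\Lambda=c_0\log\frac{2krs}{\xi\lambda},\qquad R=\frac{\Lambda K}{\xi^2\Gamma}.
\]
Let $\widetilde{\mathcal H}$ contain $N_e$ copies of each hyperedge $e$, each of weight $1/R$, where the $N_e$ are independent Poisson variables with means $R\vartheta_e$. Tildes denote quantities in $\widetilde{\mathcal H}$. We run the algorithm of Proposition~\ref{prop:general} on $\widetilde{\mathcal H}$, with the original widths $b_v=1+kd_v/\nu$ and with $3rW$ in place of $W$.

\paragraph{Local simulation.} When $v$ first becomes active, take a Poisson number of samples at $v$, with mean $Rd_v$. Discard those that contain a previously activated vertex. Simultaneous activations are handled one after the other. By Poisson thinning, this reveals each still unrevealed $N_e$ with $e\ni v$, with its correct conditional law. The algorithm, including its selection step, uses only hyperedges that meet activated vertices. The simulation is therefore exact. Since $b(M)\le K$, the original volume of $M$ is at most $W$. The expected number of samples is at most $RW=441\Lambda k\xi^{-4}\lambda^{-1}$. Enlarging $W$ multiplies the number of steps by $O(r^2)$, and Lemma~\ref{lem:transfer} then gives the time bound.

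\paragraph{Sets that can be activated.} Call a set $U$ with $b(U)\le K$ \emph{bad} if more than $3RW$ copies meet $U$, or if some $X\subseteq U$ has
\[
\widetilde{\cut}(X)<\min\{\cut(X),3\Gamma\}-\xi\Gamma .
\]
A \emph{trace} is a sequence of distinct vertices of total width at most $K$, in which each non-seed is labeled by a hyperedge containing it and an earlier vertex. A trace is \emph{present} if $N_e\ge1$ for each of its labels. On every run, $M$ is the vertex set of a present trace.

Fix a trace with vertex set $U$ and set of distinct labels $F$. The Poisson identity $\E[N_e\,g(N_e)]=R\vartheta_e\,\E g(N_e+1)$ gives
\begin{equation}\label{eq:bias}
\Pr[\text{the trace is present and $U$ is bad}]\le\Bigl(\prod_{e\in F}R\vartheta_e\Bigr)\Pr[U\text{ is bad for }N+\one_F].
\end{equation}
The number of original copies meeting $U$ is Poisson with mean at most $RW$. Also $|F|\le K$ and $RW\ge\Lambda K$. So the first kind of badness has probability at most $e^{-RW/3}\le e^{-\Lambda K/6}$.

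For the second kind, extra copies only help. Fix $X$, and let $Z=\sum_eN_ew_e(X)$ and $\mu=R\min\{\cut(X),3\Gamma\}$. Since $0\le w_e\le1$ and $\E Z\ge\mu$, for $y\ge0$ we have
\[
\E e^{-yZ}\le e^{-\mu(1-e^{-y})}\le e^{-\mu y+\mu y^2/2}.
\]
Markov's inequality with $y=\xi/3$ gives $\Pr[Z<\mu-R\xi\Gamma]\le e^{-R\xi^2\Gamma/6}=e^{-\Lambda K/6}$. The last probability in \eqref{eq:bias} is thus at most $(2^K+1)e^{-\Lambda K/6}$.

We now sum the products in \eqref{eq:bias} over traces. A trace can be extended by a seed in at most $s$ ways, and through an earlier label in at most $Kr$ ways. Extensions through a new label have total weight at most $RWr$, since that label meets a set of volume at most $W$. The sum over all traces is therefore at most $(1+s+2RWr)^K$. The probability that some present trace has a bad vertex set is at most
\[
(1+s+2RWr)^K(2^K+1)e^{-\Lambda K/6}\le1/100,
\]
provided that $c_0$ is large enough.

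\paragraph{Conclusion.} Let $C$ attain $G^\star$. Then $\cut(C)\le\Gamma$, so $\widetilde{\cut}(C)$ has variance at most $\Gamma/R$. Except with probability $1/(\Lambda K)\le1/42$, we have $\widetilde G(C)\ge G^\star-\xi\Gamma$. Fix a sample $\widetilde{\mathcal H}$ for which this holds and no present trace has a bad vertex set. Then $\widetilde{\vol}(M)\le3rW$ on every run, so no run aborts. By Proposition~\ref{prop:general}, with probability at least $3/4$,
\[
\widetilde G(\hat C)\ge G^\star-2\xi\Gamma\ge-\Gamma .
\]
This implies $\widetilde{\cut}(\hat C)+\xi\Gamma<3\Gamma$. As $M$ is not bad, $\cut(\hat C)\le\widetilde{\cut}(\hat C)+\xi\Gamma$. Hence $G(\hat C)\ge G^\star-3\xi\Gamma$. The total failure probability is at most $1/4+1/100+1/42<1/3$. \qed

\subsection{Proof of Corollary~\ref{cor:sweep}: Local clustering}\label{app:sweep}
Let $\psi=(1+\varepsilon)\phi/\alpha$, and set $\Delta_v=\psi d_v$ on $S$ and zero elsewhere. Take $\nu=\vol(S)/\alpha\ge\vol(C)$ and $\xi=\varepsilon\beta/8$. Then $\lambda=(1+\varepsilon)\phi\in[\phi,1]$. By Assumption~\ref{ass:overlap},
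\[
\cut(C)\le\phi\vol(C)\le\frac{\Delta(C)}{1+\varepsilon},\qquad\text{so}\qquad
G^\star\ge\frac{\varepsilon}{1+\varepsilon}\Delta(C)\ge\frac{\varepsilon\beta}2\Gamma=4\xi\Gamma .
\]
Each of Theorems~\ref{thm:main}, \ref{thm:asym} and~\ref{thm:samples} therefore returns a set of positive gain with probability at least $2/3$. Such a set satisfies $\cut(\hat C)<\psi\vol(\hat C\cap S)\le\psi\vol(\hat C)$. The remaining bounds follow by substitution. \qed

\subsection{Proof of Corollary~\ref{cor:single}: A single seed}\label{app:single}
Put $\ell=\lceil\log_2(4k/\phi)\rceil$ and $\psi=128\sqrt{\ell\phi}$. If $\psi\ge1$, return the seed. Otherwise $\phi<10^{-4}$.

\paragraph{A killed walk.} Call $v$ \emph{light} if $d_v<\phi\nu/k$, and let $C'$ be $C$ without its light vertices. Then $\vol(C\setminus C')\le2\phi\vol(C)$, and so $\cut(C')\le3\phi\vol(C)\le4\phi\vol(C')$. Consider a walk that dies at light vertices. At any other vertex it stops with probability $a=32\phi$, and otherwise moves along a sampled edge. Let $p_v$ be the probability that it stops at $v$.

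If the start is drawn from $C'$ in proportion to degree, the walk first leaves $C'$ on move $t$ with probability at most $4\phi(1-a)^t$. It thus leaves with probability at most $1/8$. By Markov's inequality, $p(C')\ge1/2$ for a set of starts of volume at least $\frac34\vol(C')\ge\frac12\vol(C)$. Fix such a seed $\sigma$.

\paragraph{A good level set.} Let $x_v=p_v/d_v$, with $x_v=0$ at light vertices. Put $S_h=\{x>h\}$ and $\mu(h)=h\vol(S_h)\le1$. The vertices with $x_v>1/(4\nu)$ carry probability at least $1/4$, and $x\le k/(\phi\nu)$. Splitting this range into $\ell$ dyadic classes gives some $h=2^j/(4\nu)$ with $\mu(h)\ge1/(8\ell)$. Halve $h$ as long as $\mu(h/2)>2\mu(h)$. This can happen at most $\log_2(8\ell)$ times, so it ends with
\[
h\ge\frac1{32\ell\nu},\qquad\mu(h)\ge\frac1{8\ell},\qquad\vol(S_{h/2})\le4\vol(S_h).
\]
Let $\mathcal L$ be the weighted graph Laplacian. At non-light vertices, the walk equation reads $(1-a)\mathcal Lx=a(\one_{\{\sigma\}}-p)$. The vector $y=\min\{\max\{x-h/2,0\},h/2\}$ vanishes at light vertices and is a nondecreasing $1$-Lipschitz function of $x$. Hence
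\[
y^\top\mathcal Ly\le y^\top\mathcal Lx\le2a\,y_\sigma\le32\phi h .
\]
Only edges meeting $S_{h/2}$ contribute to this energy. By Cauchy--Schwarz,
\[
\int_{h/2}^h\cut(S_t)\,dt=\sum_{uv}\vartheta_{uv}|y_u-y_v|\le\sqrt{128\phi\,\mu(h)}.
\]
So some level set $B$ with $S_h\subseteq B\subseteq S_{h/2}$ has
\[
\cut(B)\le2\sqrt{128\phi/\mu(h)}\,\vol(S_h)\le\tfrac12\psi\vol(S_h).
\]
It has volume at most $2/h$ and no light vertices. Therefore $|B|\le k':=\lceil64\ell k/\phi\rceil$.

\paragraph{The algorithm.} Run $O(\ell^2k/\phi)$ walks, and let $\hat p$ be their stopping frequencies. The set $S=\{v:\hat p_v>hd_v/2\}$ has volume at most $2/h$. Each vertex of $S_h$ has $p_v\ge\phi/(32\ell k)$. A Chernoff bound and a union bound give $S_h\subseteq S$ with probability at least $0.99$.

Apply Theorem~\ref{thm:main} with $\Delta=\psi d$ on $S$, size bound $k'$, volume bound $2/h$ and $\xi=1/(128\ell)$. If $S_h\subseteq S$, then $\vol(S)\ge1/(8\ell h)$. This gives $\psi/(16\ell)\le\lambda\le1$, and
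\[
G(B)\ge\tfrac12\psi\vol(S_h)\ge\frac{\psi}{16\ell h}\ge4\xi\Gamma .
\]
With probability at least $3/4$ the output has gain at least $3\xi\Gamma$.

Since $h$ is unknown, we try all $O(\ell)$ values $2^j/(4\nu)$, $j\in\mathbb Z$, in $[1/(32\ell\nu),k/(\phi\nu)]$. We skip a value if $\vol(S)<1/(8\ell h)$. Using the estimator of Lemma~\ref{lem:select}, we estimate each output's gain within $\xi\Gamma/2$, with total failure probability at most $0.01$. We return any output whose estimate is at least $2\xi\Gamma$. With probability at least $2/3$, some output is accepted and every accepted output has positive gain. Its cut-to-volume ratio is then below $\psi$, and its volume is at most $42/(h\xi)=O(\ell^2\nu)$. The walks have expected length $O(1/\phi)$, and each run of SL-HFD takes time $\widetilde O(k'/\psi^2)$. The total is $\widetilde O(k/\phi^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: Optimality and the need for randomness}\label{app:lower}
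\paragraph{Construction.} Let $k=2n+2$ and $\eta=100\psi\le1$, and take any integer $Z\ge10n$. The vertices are $p,p',z,z'$, together with $a_{ij},a'_{ij}$ for $1\le i\le n$ and $j\in\{0,1\}$. The \emph{heavy} edges are $a_{ij}a'_{ij}$ of weight $1$, $pp'$ of weight $n$, and $zz'$ of weight $Z$. There is an edge $pz$ of weight $\psi n$. For a hidden string $\sigma\in\{0,1\}^n$, \emph{light} edges of weight $\eta$ join $a_{i,\sigma_i}$ to $p$ and $a_{i,1-\sigma_i}$ to $z$. No degree depends on $\sigma$.

Let $S=V\setminus\{z,z'\}$ and $C=\{p,p'\}\cup\{a_{i,\sigma_i},a'_{i,\sigma_i}:i\le n\}$. Then
\[
\cut(C)=\psi n,\qquad\vol(C)=(4+2\eta+\psi)n,\qquad\vol(S)=(6+3\eta+\psi)n\le10n,
\]
which gives the stated properties of $C$ and $S$.

\paragraph{A solution reveals most of $\sigma$.} Given an output $X$, complement it if necessary so that $z\notin X$. Call $i$ \emph{wrong} if $X\cap\{a_{i0},a_{i1}\}\ne\{a_{i,\sigma_i}\}$. Suppose that $\Phi(X)\le\psi$. Since $\vol(V)\le4Z$, the edge $zz'$ is not cut, so $X\subseteq S$.

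Suppose that $p\notin X$. Each pair $\{a_{ij},a'_{ij}\}$ meeting $X$ then contributes at least $\eta$ to the cut and at most $3$ to the volume. The vertex $p'$, if present, contributes equally to both. This gives $\Phi(X)\ge\eta/3>\psi$, a contradiction. Hence $p\in X$, and each wrong index gives a cut light edge. As $\cut(X)\le10n\psi$, at most $n/10$ indices are wrong.

\paragraph{Part (a).} Draw $\sigma$ uniformly. A sample at any vertex returns a light edge with probability at most $\eta$. Neither this event nor the index $i$ of that edge depends on $\sigma$, and the edge reveals only $\sigma_i$. Other queries reveal no further bits. If the expected number of samples is $Q$, at most $\eta Q$ bits are revealed in expectation. The other bits remain uniform, so the expected number of wrong indices is at least $(n-\eta Q)/2$. Success with probability $2/3$ bounds this expectation by $\frac23\cdot\frac n{10}+\frac n3=\frac{2n}5$. Therefore $Q\ge n/(5\eta)=n/(500\psi)$.

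\paragraph{Part (b).} Let $D$ be the scaling factor, so that $\vol(C)\le7nD$. An adversary fills each newly probed position of an incidence list with a heavy edge, for as long as one is available. Suppose that the algorithm makes fewer than $nD/2$ probes. Then it sees no light edge in the lists of $p$ or $z$. Seeing one in the list of $a_{ij}$ takes more than $D$ probes there, so more than $n/2$ bits remain undetermined. The adversary chooses these bits to make their indices wrong, and the output has conductance above $\psi$. At least $nD/2\ge\vol(C)/14$ probes are therefore necessary. \qed

\end{document}
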